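# A SHORT PROOF OF THE GLOBAL CONCAVITY INEQUALITY IN DYNAMIC DISCRETE CHOICE MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Binary choice models with extreme value shocks are a standard tool for describing forward-looking Economic agents. The main theorem of Feng, Khmelnitskaya and Nekipelov states that, under an explicit condition on the Lipschitz constants of such a model, the value function satisfies $\mathrm D^2V_\delta(s)\le0$ at every state $s$ and every policy $\delta$ in a Lipschitz policy space. We give an elementary one-page proof of this inequality, with the same condition, the same policy space and a sharper conclusion. The proof consists of a geometric series, a scalar inequality and a telescoping sum. It avoids the key lemma of the original argument, which we show to be false. We also clarify the meaning of the theorem. The inequality expresses concavity under a common shift of all choice probabilities. Concavity along arbitrary segments of policies, which the original statement identifies with it, can fail under the same hypotheses.

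## 1 INTRODUCTION

Since Rust (1987) and Hotz and Miller (1993), dynamic discrete choice models have been central to the Econometric study of repeated decisions (see Rawat and Rust, 2026, for a survey). An agent in such a model sees a Markov state together with private payoff shocks and then selects an action. With extreme value shocks, her problem is an entropy-regularized Markov decision process (MDP), and her policy can be described by its conditional choice probabilities.

Whether the agent can find a good policy by local adjustments depends on the shape of the value function. Entropy-regularized objectives are concave in the state-action distribution (Neu et al., 2017), but they need not be concave in the policy. Global guarantees for policy gradient methods therefore typically rest on gradient dominance (e.g. Bhandari and Russo, 2019; Mei et al., 2020). Feng et al. (2020), henceforth FKN, study curvature in the policy directly. They define functions $\mathrm DV_\delta$ and $\mathrm D^2V_\delta$ of the state through two Bellman equations. Their main result, Theorem 4.2, asserts concavity in the form $\mathrm D^2V_\delta\le0$ for a class of Lipschitz MDPs.[^1]

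The argument of FKN is the only earlier one that we know. It rests on a Lipschitz bound for $\mathrm DV_\delta$, their Lemma B.1. That bound is derived from a fixed point theorem on a closed invariant set, a six-term estimate, and a calculation taken from the proof of their Theorem 4.1. Two of these steps are invalid: a bound on the size of $V_\delta$ is used as its Lipschitz constant, and a difference of products is replaced by a product of differences. The lemma itself is false (Proposition 5.2).

Our main contribution is a short and complete proof of the inequality with its constants unchanged. FKN try to show that every term in the discounted sum defining $\mathrm D^2V_\delta$ is non-positive. We let an excess in one period be offset in the next, so that the sum telescopes. For this purpose the rough Lipschitz bounds given by a geometric series are enough. The proof invokes no result of FKN, no property of the optimal policy and no fixed point theorem.

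FKN also describe their inequality as concavity of $V_\delta$ on the policy space. If this is read as concavity along every segment of policies, it is a stronger statement. We do not prove that statement, because it is false (Proposition 5.1). We make no claim about their convergence rate for the policy gradient algorithm.

Several ingredients come from earlier work. The derivative equations, and the idea of estimating them in the Kantorovich metric, are due to FKN. The Lipschitz estimate for policy evaluation is standard (cf. Hinderer, 2005; Rachelson and Lagoudakis, 2010; Pirotta et al., 2015). The telescoping identity is the one behind potential-based reward shaping (Ng et al., 1999), and the Lipschitz envelope goes back to McShane (1934). What we add is the choice of potential and the two-point inequality (10) that it satisfies.

[^1]: Statement numbers and our comments on proofs refer to the anonymous review version of FKN. We have not compared it with the proceedings version.

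## 2 PRELIMINARIES

This section fixes the model and writes its Bellman equation in operator form.

### 2.1 MARKOV DECISION PROCESS

The state space $\mathcal S$ is a compact interval, the actions are $0$ and $1$, and the discount factor is $\beta\in[0,1)$. After action $a$ in state $s$, the next state has distribution $p(\cdot|s,a)$.

**Assumption 2.1.** *Action $0$ has reward $0$. Action $1$ has reward $r(s)$, where $0\le R_{\min}\le r(s)\le R_{\max}$.*

**Assumption 2.2.** *The payoff of each action also includes a standard Type I Extreme Value shock, drawn independently across actions and periods.*

FKN further assume that $p(\cdot|s,1)$ stochastically dominates $p(\cdot|s,0)$ and that the optimal value function is non-decreasing. Our proof needs neither of these *monotonicity assumptions*. Our counterexamples satisfy both.

### 2.2 CONDITIONAL CHOICE PROBABILITY REPRESENTATION

A policy is a continuous function $\delta:\mathcal S\to(0,1)$ giving the probability of action $0$. Its threshold is $\pi=\log\frac{1-\delta}{\delta}$. Put
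$$\omega(x)=2+2\cosh x,\qquad w(s)=\omega(\pi(s))=\frac1{\delta(s)(1-\delta(s))},\qquad c=\omega(R_{\min}).$$
Then $d\delta/d\pi=-1/\omega(\pi)$. On $[0,\infty)$ we have $\omega''\ge2$ and $0\le\omega'\le\omega$. Hence, for $v\ge0$,
$$\omega(v)\ge4+v^2\ge4v,\qquad c+v^2\le\omega(R_{\min}+v)\le ce^v.\tag{1}$$

For a bounded measurable function $F$ on $\mathcal S$, let $T_aF(s)=\beta\,\mathbf E[F(s')|s,a]$. Define
$$T=\delta T_0+(1-\delta)T_1,\qquad B=T_0-T_1,\qquad G=\sum_{n\ge0}T^n=(I-T)^{-1}.$$
The series converges in the supremum norm, and $G$ preserves pointwise inequalities. Up to an additive constant that does not depend on the policy, the value function is
$$V_\delta=Gu,\qquad u=(1-\delta)r+H(\delta),\qquad H(x)=-x\log x-(1-x)\log(1-x).$$

## 3 WARM-UP: DERIVATIVES OF THE VALUE FUNCTION

In this section we recall the derivatives that appear in the theorem and explain our approach. In operator form, the two Bellman equations of FKN, their (3) and (4), are
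$$\mathrm DV_\delta=\pi-r+BV_\delta+T\,\mathrm DV_\delta,\tag{2}$$
$$\mathrm D^2V_\delta=-w+2B\,\mathrm DV_\delta+T\,\mathrm D^2V_\delta.\tag{3}$$
Each has a unique bounded solution, obtained by applying $G$.

To interpret these equations, replace $\delta$ by $\delta+\tau$ for a small constant $\tau$. Then $T$ becomes $T+\tau B$, so $V_{\delta+\tau}$ is smooth in $\tau$. The first two derivatives of $u$ at $\tau=0$ are $\pi-r$ and $-w$. Differentiating $V=u+TV$ shows that $\mathrm DV_\delta$ and $\mathrm D^2V_\delta$ are the first two derivatives of $\tau\mapsto V_{\delta+\tau}$ at $0$.

Write $y=B\,\mathrm DV_\delta$, so that $\mathrm D^2V_\delta=G(2y-w)$. If $\mathrm DV_\delta$ vanishes identically, this equals $-Gw<0$. For a general policy, FKN aim for the pointwise bound $2y\le w$. Less is needed. Since $G(I-T)=I$, every bounded measurable function $f$ satisfies
$$2y-w\le Tf-f\quad\Longrightarrow\quad\mathrm D^2V_\delta\le-f.\tag{4}$$
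It therefore suffices to find one non-negative *potential* $f$ for which the left inequality holds.

## 4 THE GLOBAL CONCAVITY INEQUALITY

We now state the hypotheses of FKN and the main theorem. The full proof is in Appendix A.

### 4.1 LIPSCHITZ MARKOV DECISION PROCESS

Let $[F]$ denote the least Lipschitz constant of $F$. The Kantorovich distance between probability measures is $\mathcal K(\mu,\nu)=\sup_{[F]\le1}\left|\int F\,d(\mu-\nu)\right|$.

**Definition 4.1** (Lipschitz MDP). *The MDP is $(L_r,L_p)$-Lipschitz if $[r]\le L_r$ and, for all states $s,t$ and actions $a,a'$,*
$$\mathcal K\big(p(\cdot|s,a),p(\cdot|t,a')\big)\le L_p\big(|s-t|+|a-a'|\big).$$

For such an MDP we abbreviate
$$q=\beta L_p,\qquad L=L_r+\frac{2\beta R_{\max}L_p}{1-\beta}.$$

**Definition 4.2** (Lipschitz policy space). *The space $\Delta$ consists of the policies whose thresholds satisfy $\pi\ge r$ and $[\pi]\le L$.*

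The requirement $\pi\ge r$ says that $\delta$ is at most the myopic policy $1/(1+e^r)$. In particular, $\delta\le\frac12$ and $w\ge c$ for every policy in $\Delta$.

**Definition 4.3** (Condition for global convergence). *The MDP satisfies the condition for global convergence if*
$$2q<1\quad\text{and}\quad2qK\le c,\qquad\text{where }K=\frac{2L}{1-2q}.\tag{5}$$

Since $c=(e^{R_{\min}}+1)^2/e^{R_{\min}}$, this is exactly condition (6) of FKN.

### 4.2 THE SECOND DERIVATIVE AT LIPSCHITZ POLICIES

**Theorem 4.1.** *Suppose that an $(L_r,L_p)$-Lipschitz MDP satisfies (5). Then, for all $\delta\in\Delta$ and $s\in\mathcal S$,*
$$\mathrm D^2V_\delta(s)\le c-\frac1{\delta(s)(1-\delta(s))}\le0.$$

The proof applies (4) with the potential $f=w-\min\{c,2y\}$. Although $\mathrm DV_\delta$ need not be $K$-Lipschitz, it lies below a $K$-Lipschitz function by at most $f/4$. This error adds at most $\frac12T_1f$ to the bound on $2y$. Since action $1$ has probability at least $\frac12$, the term $Tf$ in (4) covers it.

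The proof uses only that $L\ge L_r$, and it works without change on any compact metric state space.

## 5 COUNTEREXAMPLES

Two examples, given in Appendix B, mark the limits of the theorem and of the earlier argument. Each has transition densities and satisfies condition (5) and both monotonicity assumptions.

The first shows that Theorem 4.1 does not extend from constant perturbations of the policy to arbitrary ones.

**Proposition 5.1.** *There is such an MDP in which $\delta\mapsto V_\delta(0)$ is strictly convex along a nondegenerate segment contained in $\Delta$.*

The second refutes Lemma B.1 of FKN, which asserts that $[\mathrm DV_\delta]\le K$ on $\Delta$.

**Proposition 5.2.** *There is such an MDP with a policy $\delta\in\Delta$ for which $[\mathrm DV_\delta]>K$.*

## APPENDIX

## A OMITTED PROOF OF THEOREM 4.1

**Theorem 4.1.** *Under (5), every $\delta\in\Delta$ satisfies $\mathrm D^2V_\delta\le c-w\le0$.*

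*Proof.* Write $V=V_\delta$, $W=\mathrm DV_\delta$ and $y=BW$. With $x_+=\max\{x,0\}$, let
$$f=w-\min\{c,2y\}=(w-c)+(c-2y)_+\ge0.$$

**Step 1: a geometric series.** For Lipschitz $F$, Definition 4.1 gives $[T_aF]\le q[F]$ and $|BF|\le q[F]$. Hence $[BF]\le2q[F]$, and the product rule gives
$$TF(s)-TF(t)\le(\delta(s)-\delta(t))\,BF(t)+q[F]\,|s-t|.\tag{6}$$
We have $[\delta]\le L/c$, and (5) says that $qL/c\le(1-2q)/4$. Thus $[TF]\le\frac{1+2q}4[F]$, and summing the series for $G$ gives $[GF]\le\frac4{3-2q}[F]$.

As a function of $(r,\pi)$ on the convex set $0\le r\le\pi$, the payoff $u$ has partial derivatives $1-\delta$ and $-(\pi-r)/\omega(\pi)$. By (1), their absolute values are at most $1$ and $\frac14$, so $[u]\le\frac54L$. From $V=Gu$ and $W=G(\pi-r+BV)$ we obtain
$$[V]\le\frac{5L}{3-2q},\qquad[W]\le\frac{4(2L+2q[V])}{3-2q}\le\frac{24(1+q)L}{(3-2q)^2}.\tag{7}$$
Substituting these bounds yields
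$$c-y\ge c-q[W]\ge\frac{3(1-2q)+16q^2}{(3-2q)^2}\,c\ge0,\tag{8}$$
$$K-\tfrac53L-2q[V]-q[W]\ge\frac{(3-14q)^2+64q^3}{3(1-2q)(3-2q)^2}\,L\ge0.\tag{9}$$

**Step 2: a two-point inequality.** We claim that, for all states $s,t$,
$$W(s)-W(t)\le K|s-t|+\tfrac14f(t).\tag{10}$$
Put $d=|s-t|$, $x=\pi(s)-\pi(t)$, $\rho=(r(t)-r(s))_+$ and $\eta=\delta(t)-\delta(s)$. Then $|x|,\rho\le Ld$. By (2) and (6),
$$W(s)-W(t)\le x+\rho-\eta\,y(t)+(2q[V]+q[W])\,d.$$
In view of (9), it suffices to show that
$$x+\rho-\eta\,y(t)\le\tfrac53Ld+\tfrac14f(t).\tag{11}$$

If $x\le0$, then $0\le-\eta\le-x/c$. By (8), the left side of (11) is then at most $\rho\le Ld$.

If $x>0$, put $z=\min\{x,\rho\}$. Since $z\le Ld$ and $0\le\eta\le\frac12$,
$$x+\rho\le Ld+z\le\tfrac53Ld+\tfrac13z,\qquad-\eta\,y(t)\le-\tfrac12c\eta+\tfrac14(c-2y(t))_+.\tag{12}$$
Let $m=\pi(t)-R_{\min}$. Because $\pi\ge r\ge R_{\min}$, we have $0\le z\le\rho\le m$. Using (1) and $3e^{-v}\ge e^{1-v}\ge2-v$, we get
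$$c\eta=\int_m^{m+x}\frac{c\,dv}{\omega(R_{\min}+v)}\ge\int_m^{m+z}\frac{2-v}3\,dv\ge\frac{2z}3-\frac{m^2}2\ge\frac{2z}3-\frac{w(t)-c}2.$$
Thus $\frac13z-\frac12c\eta\le\frac14(w(t)-c)$, and adding the two inequalities in (12) gives (11).

**Step 3: telescoping.** The function $F(t)=\sup_s\{W(s)-K|s-t|\}$ is $K$-Lipschitz. By (10), it satisfies $W\le F\le W+\frac14f$. Using (5), $f\ge0$ and $1-\delta\ge\frac12$, we obtain
$$2y=2T_0W-2T_1W\le2BF+\tfrac12T_1f\le2qK+\tfrac12T_1f\le c+Tf.$$
Since $Tf\ge0$, it follows that $2y\le\min\{c,2y\}+Tf=w-f+Tf$. By (4),
$$\mathrm D^2V_\delta\le-f\le c-w\le0.\qquad\square$$

## B OMITTED PROOFS IN SECTION 5

In both examples $\beta=\frac12$ and $r$ is non-decreasing. From every state, action $a$ leads to the uniform distribution on an interval $I_a$, where $I_1=I_0+L_p$. This gives the transition bound of Definition 4.1 and stochastic dominance. Each function $T_aF$ is constant. The optimal value function, which satisfies $V^*=\log(e^{T_0V^*}+e^{r+T_1V^*})$, is therefore non-decreasing.

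### B.1 OMITTED PROOF OF PROPOSITION 5.1

*Proof.* Take $\mathcal S=[0,1]$, $I_0=[\frac14,\frac12]$ and $I_1=[\frac34,1]$. Let $r$ equal $10$ on $[0,\frac12]$ and $1010$ on $I_1$, and be linear in between. With $R_{\min}=10$ and $R_{\max}=1010$, we have $L_p=\frac12$, $L_r=4000$ and $L=5010$. Condition (5) holds, since $q=\frac14$ and $2qK=10020<e^{10}<c$.

Let $\delta$ have threshold $r+1$. Define $h$ by $h(0)=-1$, $h=500$ on $I_0$, $h=0$ on $I_1$, and linear interpolation. As $\tau\to0$, the threshold of $\delta+\tau h$ tends to $r+1$ both uniformly and in the Lipschitz seminorm. Both constraints defining $\Delta$ are strict at $\delta$, so $\delta+\tau h\in\Delta$ for small $|\tau|$.

Write $\delta_0=1/(1+e^{11})$ and $\delta_1=1/(1+e^{1011})$. Put
$$u_0(x)=10(1-x)+H(x),\qquad u_1=1010(1-\delta_1)+H(\delta_1).$$
The function $V_{\delta+\tau h}$ takes constant values $V_0$ on $I_0$ and $V_1$ on $I_1$. Subtracting their Bellman equations gives $V_0-V_1=J(\delta_0+500\tau)$, where
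$$J(x)=\frac{u_0(x)-u_1}{1-(x-\delta_1)/2}.$$
Also $V_1=2u_1+\delta_1(V_0-V_1)$. The Bellman equation at state $0$ now reads
$$V_{\delta+\tau h}(0)=u_0(\delta_0-\tau)+u_1+\tfrac12(\delta_0+\delta_1-\tau)\,J(\delta_0+500\tau).$$

Evaluate $u_0$, $J$ and their derivatives at $\delta_0$. There $u_0'=1$, $u_0''=-\omega(11)>-60000$ and $|u_0-u_1+1000|<2$. The denominator $n$ of $J$ lies in $(0.999,1)$, and
$$nJ=u_0-u_1,\qquad nJ'=1+\tfrac12J,\qquad nJ''=u_0''+J'.$$
These identities give in turn $-1004<J<-998$, then $-502<J'<-498$, and then $J''>-61000$. Since $\delta_0+\delta_1<2\cdot10^{-5}$,
$$\begin{aligned}\frac{d^2}{d\tau^2}V_{\delta+\tau h}(0)\Big|_{\tau=0}&=u_0''-500J'+125000(\delta_0+\delta_1)J''\\&>-60000+249000-152500>0.\end{aligned}$$
By continuity, the second derivative is positive for all small $|\tau|$. $\square$

### B.2 OMITTED PROOF OF PROPOSITION 5.2

*Proof.* Take $\mathcal S=[0,\frac7{400}]$ and write $\xi=400s$. In the coordinate $\xi$, let $I_0=[0,2]$, $I_1=[4,6]$ and $r=\frac14(\xi-6)_+$. In the original coordinate, $L_p=\frac1{100}$ and $L_r=100$. With $R_{\min}=0$ and $R_{\max}=\frac14$, we get $L=100.005$ and $K<203$. Condition (5) holds, since $q=\frac1{200}$ and $c=4$.

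Let $\pi$ equal $0$ on $I_0$, $\frac12$ on $I_1$ and $\frac14$ at $\xi=7$, with linear interpolation. Then $\pi\ge r$ and $[\pi]=100$, so $\delta\in\Delta$. Here $y=B\,\mathrm DV_\delta$ is constant, and (2) becomes
$$\mathrm DV_\delta=\pi-r+y\delta+\text{const}.$$
Applying $B$ gives $y=\frac12(-\frac12+y\eta)$, where $\eta=\frac12-\frac1{1+e^{1/2}}\in(0,\frac12)$. Hence $y<-\frac14$. For $6<\xi<7$ we have $w<5$, and therefore
$$\frac d{ds}\mathrm DV_\delta(s)=-200+\frac{100y}{w(s)}<-205.$$
Thus $[\mathrm DV_\delta]>205>K$. $\square$
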